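\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Prop}{\underline{Proposition}}
\newtheorem{Theorem}{\underline{Theorem}}
\newcommand{\law}{\stackrel{\cal D}{\rightarrow}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{When is the Log-Determinant Test Asymptotically Chi-Squared? Multidimensional Regression without Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression models with several outputs, fitted by minimizing the log-determinant of the residual covariance matrix, when the noise need have neither moments nor symmetry. We prove that the associated tests all have their usual $\chi^2$ limit if and only if the noise is centered and belongs to the generalized domain of attraction of the normal law. The simplest case is the converse central limit theorem for Hotelling's $T^2$ and the multivariate Student statistic, which Gin\'e and G\"otze obtained for symmetric laws. We also characterize the noise laws for which the statistics of linear regression are bounded in probability. Given a moment of some positive order, these statistics all have limit laws exactly when the noise is attracted, without centering, to an operator-stable law. For multilayer perceptrons, the estimator remains equivalent to generalized least squares far beyond finite variance, and it finds by itself the combinations of outputs whose variance is finite.
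\end{abstract}

\paragraph{keywords} multivariate regression, multilayer perceptrons, infinite variance, Hotelling's statistic, self-normalized sums, operator-stable laws

\section{Introduction}
We observe i.i.d. pairs $(Y_t,Z_t)$, $1\le t\le n$, with $Y_t\in\R^d$ and
\[
Y_t=F_{W^0}(Z_t)+\eps_t ,
\]
where
\begin{itemize}
\item $F_W$ is a linear regression or a multilayer perceptron (MLP), as defined below.
\item $(\eps_t)$ is an i.i.d. noise, independent of the inputs. Its law is full, that is, not carried by an affine hyperplane.
\end{itemize}
The estimator $\hat W_n$ minimizes the cost function
\[
U_n(W)=\log\det\Big(\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T\Big).
\]
For a centered noise with finite covariance, Rynkiewicz \cite{Ryn} showed that $\hat W_n$ is as precise as generalized least squares with the true covariance, and that $U_n$ gives $\chi^2$ tests. Neither the estimator nor the test uses this covariance, and both make sense when it does not exist. Our aim is to determine exactly for which noise laws the method is valid.

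We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|$ for the $L^2$ norm under the law of $Z$, and $K$ for constants which may change from line to line. We put
\[
S_n=\sum_{t=1}^n\eps_t,\qquad V_n=\sum_{t=1}^n\eps_t\eps_t^T .
\]

A \emph{linear regression} is a model $F_W(z)=W\psi(z)$, where $W$ is a $d\times k$ matrix and the regressors $\psi_t=\psi(Z_t)$ have any law with $E\psi\psi^T=I_k$. We write $\bar\psi=E\psi$, and $\kappa(\psi)=E|\psi|^4-k(k+2)$ for the excess kurtosis.

An MLP with $H$ hidden units is a model
\[
F_W(z)=a_0+\sum_{j=1}^Ha_j\phi_{w_j}(z),\qquad \phi_u(z)=\tanh\big(u\cdot(1,z)\big),\quad a_j\in\R^d .
\]
The output weights $a_j$ are free, and the hidden weights $w=(w_1,\dots,w_H)$ range over a compact neighborhood $\Omega$ of $w^0$. We call the MLP \emph{identifiable} when:
\begin{itemize}
\item $Z$ is bounded, its support has an interior point, and $a_j^0\neq0$ for $1\le j\le H$.
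\item For all $w\in\Omega$, no $\phi_{w_j}$ is constant and $w_j\ne\pm w_l$ for $j\ne l$.
\item No other point of $\Omega$ is obtained from $w^0$ by permuting units or changing their signs.
\end{itemize}

\subsection{Efficient estimation}
Without a covariance matrix, the natural benchmark is generalized least squares weighted by the unobserved matrix $V_n^{-1}$. Theorem \ref{expansion} shows that $\hat W_n$ is equivalent to this benchmark, however different the tails of the noise are in different directions. Each hidden unit is then estimated at the rate given by the best linear combination of the outputs. In particular, suppose that the combinations with finite variance depend on all the hidden units. The hidden weights then behave as if these combinations were known and the others discarded (Proposition \ref{light}).

\subsection{Testing the number of parameters}
Let $\Theta_q\subset\Theta_s$ be affine spaces of weights, of dimensions $q<s$, both containing $W^0$. The test statistic is
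\[
T_n=n\Big(\inf_{\Theta_q}U_n-\inf_{\Theta_s}U_n\Big),
\]
with the constraint $w\in\Omega$ understood for an MLP. In a linear regression we always take $\Theta_q=\{W^0\}$ and $\Theta_s=\R^{d\times k}$. Three conditions on the noise govern the behavior of $T_n$:
\begin{itemize}
\item[(B)] There is $K$ such that, for all $d\times d$ matrices $A$,
\[
\Big|E\frac{A\eps}{1+|A\eps|^2}\Big|\le K\,E\frac{|A\eps|^2}{1+|A\eps|^2}.
\]
\item[(S)] For some deterministic matrices $A_n$, $A_nS_n$ converges to a full law.
\item[(N)] For some deterministic matrices $A_n$, $A_nS_n\law{\cal N}(0,I_d)$.
\end{itemize}
Every symmetric noise satisfies (B). The limit in (S) is operator-stable (Sharpe \cite{Sharpe}). Condition (N) says that $\eps$ is centered and in the generalized domain of attraction of the normal law (Hahn and Klass \cite{HK}).

Our main result, Theorem \ref{main}, is that \emph{the tests are all asymptotically $\chi^2$ if and only if (N) holds}. A $\chi^2$ limit in a single linear regression already forces (N), under mild conditions on $\psi$. We also prove that $T_n$ is bounded in probability in all linear regressions if and only if (B) holds (Proposition \ref{tight}). When $\eps$ has a moment of some positive order, $T_n$ converges in law in all of them if and only if (S) holds (Theorem \ref{stable}).

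For $\psi=1$, $T_n$ is a function of Hotelling's $T^2$, and these questions are classical. For $d=1$, Gin\'e, G\"otze and Mason \cite{GGM} proved that Student's statistic is asymptotically standard normal only under (N). Chistyakov and G\"otze \cite{CG} found all its limit laws, as conjectured by Logan, Mallows, Rice and Shepp \cite{LMRS}, and Griffin \cite{Griffin} characterized its tightness. For $d>1$, the sufficiency of (N) is in Sepanski \cite{Sep} and Vu, Maller and Klass \cite{VMK}; see also Maller \cite{Maller}. The converse was proved for spherically symmetric laws in \cite{VMK}, for symmetric laws by Gin\'e and G\"otze \cite{GG}, and under another restriction on the law by Martsynyuk \cite{Mar}. To our knowledge the general case has remained open. Theorem \ref{main} settles it.

We follow the plan of \cite{GGM}: one moment of the limit is used to remove the odd terms from the next moment, which then measures the influence of the largest observations. In \cite{GGM} the odd terms are controlled through a Laplace representation of the negative powers of the scalar $V_n$. What replaces it in dimension $d$ is the fact that an off-diagonal entry of the hat matrix of the noise is a positive definite kernel in the two observations concerned. The first two terms of its expansion control all the odd terms.

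Section 2 computes these moments. Section 3 derives the asymptotic properties of the estimator and of the test. Section 4 gives examples and shows the role of the side conditions.

\section{The first and second moments of the test statistic}
Let $P$ be the orthogonal projector of $\R^n$ onto $\{(v\cdot\eps_t)_{t\le n}:v\in\R^d\}$. Put $e_t=V_n^{-1/2}\eps_t$, with a pseudo-inverse if necessary, so that $P_{tu}=e_t\cdot e_u$ and $\sum_t|e_t|^2\le d$. Define
\[
Q_n=|P\one|^2=\Big|\sum_te_t\Big|^2,\qquad \Lambda_n=\sum_tP_{tt}^2,\qquad \xi_n=\sum_te_t\psi_t^T .
\]
By truncation and the law of large numbers, the smallest eigenvalue of $V_n$ tends to infinity a.s. Cutting the sample into blocks of fixed size, we see that $V_n$ is singular with exponentially small probability. The functions of the noise considered in this section are bounded by a power of $n$, so this event contributes $o(1)$ to their expectations.

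In a linear regression, with $\Psi_n=n^{-1}\sum_t\psi_t\psi_t^T\to I_k$, we have
\[
T_n=-n\log\det\big(I_d-n^{-1}\xi_n\Psi_n^{-1}\xi_n^T\big).
\]
Hence $T_n$ is bounded in probability if and only if $\xi_n$ is, and then
\begin{equation}\label{Txi}
T_n=|\xi_n|^2+o_P(1).
\end{equation}
Moreover,
\begin{equation}\label{split}
\xi_n=\Big(\sum_te_t\Big)\bar\psi^T+\sum_te_t(\psi_t-\bar\psi)^T .
\end{equation}
If $E|\psi|^p<\infty$ with $p\ge2$, the last sum is bounded in $L^p$, by the Marcinkiewicz--Zygmund inequality applied conditionally on the noise. So tightness of $Q_n$ implies that of $\xi_n$, and the converse holds if $\bar\psi\ne0$.

\subsection{Uniform integrability}
A result of the following type is in \cite{GG}. We include a short proof.
\begin{Lem}\label{ui}
If $(Q_n)$ is tight, then $\sup_nEQ_n^p<\infty$ for all $p>0$.
\end{Lem}
\paragraph{Proof}
Let $\pi(x)=\sup_n\Pr(\sqrt{Q_n}>x)$. Split the sample into two parts $I_+$ and $I_-$ by independent fair signs $\eta=(\eta_t)$. The statistic $Q(I_\pm)$ computed from one part satisfies
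\[
\sqrt{Q(I_\pm)}=\sup_v\frac{\sum_{I_\pm}v\cdot\eps_t}{\big(\sum_{I_\pm}(v\cdot\eps_t)^2\big)^{1/2}}\ge\Big|P\,\frac{\one\pm\eta}2\Big|\ge\frac{\sqrt{Q_n}-|P\eta|}2 ,
\]
with $0/0=0$. Given the noise, $E|P\eta|^2\le d$, so $|P\eta|\le2\sqrt d$ with probability at least $3/4$. Given $\eta$, the two parts are independent samples. Therefore
\[
\tfrac34\,\pi(2x+2\sqrt d)\le\pi(x)^2 .
\]
Choose $x_0$ with $\pi(x_0)\le3/8$. By induction, $\pi\big(2^j(x_0+2\sqrt d)\big)\le2^{-2^j}$ for all $j$. $\blacksquare$

\subsection{First moment}
For a matrix $A$ and $j\ge0$, define
\[
m_j(A)=E\frac{(A\eps)^{\otimes(2j+1)}}{(1+|A\eps|^2)^{j+1}},\qquad \rho(A)=E\frac{|A\eps|^2}{1+|A\eps|^2}.
\]
Thus (B) reads $|m_0(A)|\le K\rho(A)$. Let $m_{j,n}$ and $\rho_n$ be the values of these functions at the random matrix $V_n^{-1/2}$. If $V_n$ is singular, set $m_{j,n}=0$ and $\rho_n=1$.

\begin{Lem}\label{kernel}
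For every noise law,
\[
EQ_{n+2}-d=(n+2)(n+1)\sum_{j\ge0}E|m_{j,n}|^2+o(1).
\]
\end{Lem}
\paragraph{Proof}
In a sample of size $n+2$, exchangeability gives
\[
EQ_{n+2}=E\,\tr P+(n+2)(n+1)EP_{n+1,n+2}.
\]
Suppose that $V_n$ is invertible. Let $X$ be the matrix with columns $x=V_n^{-1/2}\eps_{n+1}$ and $y=V_n^{-1/2}\eps_{n+2}$. The last $2\times2$ block of $P$ is
\[
X^T(I_d+XX^T)^{-1}X=I_2-(I_2+X^TX)^{-1},
\]
so that
\[
P_{n+1,n+2}=\frac{x\cdot y}{(1+|x|^2)(1+|y|^2)-(x\cdot y)^2}
=\sum_{j\ge0}\frac{\langle x^{\otimes(2j+1)},y^{\otimes(2j+1)}\rangle}{(1+|x|^2)^{j+1}(1+|y|^2)^{j+1}} .
\]
All the terms have the sign of $x\cdot y$, and their sum is at most $1$ in absolute value. We may therefore integrate term by term. Given $V_n$, the vectors $x$ and $y$ are i.i.d., so the $j$th term has conditional expectation $|m_{j,n}|^2$. $\blacksquare$

\medskip
The same tensors appear when only one observation is removed. Suppose that $V_{n-1}$ is invertible, and put $x=V_{n-1}^{-1/2}\eps_n$ and $y_j=V_{n-1}^{-1/2}\eps_j$ for $j<n$. The Sherman--Morrison formula gives, for $j,l<n$,
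\[
P_{nn}=\frac{|x|^2}{1+|x|^2},\qquad P_{nj}=\frac{x\cdot y_j}{1+|x|^2},\qquad P_{jl}=y_j\cdot y_l-\frac{(x\cdot y_j)(x\cdot y_l)}{1+|x|^2}.
\]
Let $R_i=\sum_{j\ne i}P_{ij}$ and $\sigma=\sum_{j<n}y_j$, so that $|\sigma|^2=Q_{n-1}$. If $E'$ denotes the expectation with respect to $\eps_n$ alone, then
\begin{align}
E'R_n&=m_{0,n-1}\cdot\sigma,\label{loo1}\\
E'(P_{nn}R_n)&=\langle m_{1,n-1},\sigma\otimes I_d\rangle,\label{loo2}\\
E'\Big(R_n\sum_{j,l<n}P_{jl}\Big)&=|\sigma|^2\,m_{0,n-1}\cdot\sigma-\langle m_{1,n-1},\sigma^{\otimes3}\rangle.\label{loo3}
\end{align}

\begin{Prop}\label{tight}
The sequence $(Q_n)$ is tight if and only if (B) holds. Hence (B) implies that $T_n$ is bounded in probability in every linear regression, and (B) is necessary for this in each one with $\bar\psi\neq0$.
\end{Prop}
\paragraph{Proof}
Assume (B). The formula for $P_{nn}$ and $EP_{nn}\le d/n$ give $E\rho_n\le K/n$. The quantity $\rho(V^{-1/2})$ decreases when $V$ increases, so $\rho_n$ is at most the minimum of three independent copies of $\rho_{\lfloor n/3\rfloor}$. Thus $\Pr(n\rho_n>x)\le K/x^3$, and $n\rho_n$ is bounded in $L^2$. By (\ref{loo1}) and (B),
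\[
EQ_n\le d+KnE\big(\rho_{n-1}\sqrt{Q_{n-1}}\big)+o(1)\le K+K\sqrt{EQ_{n-1}} ,
\]
so $EQ_n$ is bounded.

Conversely, assume that $(Q_n)$ is tight and fix $A$. Since $|m_0(A)|\le\sqrt{\rho(A)}$, we may suppose $0<\rho(A)\le1/100$. Choose $n$ with $1/200\le n\rho(A)\le1/100$, and put $x_t=A\eps_t$. By the inequalities of Markov and Chebyshev, with probability greater than $1/2$,
\[
\sum_t\frac{|x_t|^2}{1+|x_t|^2}\le\frac12\qquad\mbox{and}\qquad\Big|\sum_t\frac{x_t}{1+|x_t|^2}-nm_0(A)\Big|\le1 .
\]
On this event all $|x_t|\le1$, so $\sum_t|x_t|^2\le1$ and $|AS_n|\ge n|m_0(A)|-3/2$. We always have $|AS_n|^2\le Q_n\sum_t|x_t|^2$. Hence $n|m_0(A)|-3/2$ is at most a median of $\sqrt{Q_n}$. These medians are bounded, and (B) follows. $\blacksquare$

\subsection{Second moment}
\begin{Prop}\label{second}
Suppose that $(Q_n)$ is tight, $EQ_n\to d$ and $E|\psi|^4<\infty$. Then
\[
E|\xi_n|^4=dk(dk+2)+\kappa(\psi)\,E\Lambda_n+o(1).
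\]
\end{Prop}
\paragraph{Proof}
We work on the event where $V_n$ is invertible. We have
\[
|\xi_n|^4=\sum_{i,j,l,r}P_{ij}P_{lr}(\psi_i\cdot\psi_j)(\psi_l\cdot\psi_r).
\]
Take the expectation given the noise, and group the terms according to the coincidences between indices. Since $\sum_iP_{ii}=\sum_{i,j}P_{ij}^2=d$, the terms in which no index occurs exactly once contribute
\[
E|\psi|^4\Lambda_n+k^2(d^2-\Lambda_n)+2k(d-\Lambda_n)=dk(dk+2)+\kappa(\psi)\Lambda_n .
\]
The others form a linear combination, with coefficients depending only on the law of $\psi$, of the following sums over distinct indices:
\[
O_1=\sum P_{ii}P_{ij},\quad O_2=\sum P_{ij}P_{il},\quad O_3=\sum P_{ii}P_{jl},\quad O_4=\sum P_{ij}P_{lr}.
\]
We show that their expectations tend to $0$. Note that $O_1=\sum_iP_{ii}R_i$, and put $O_5=\sum_iR_i\sum_{j,l\ne i}P_{jl}$. Lemma \ref{kernel} and $EQ_n\to d$ give
\[
n^2E\big(|m_{0,n-1}|^2+|m_{1,n-1}|^2\big)\to0 .
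\]
By Lemma \ref{ui}, $E|\sigma|^6$ is bounded. Exchangeability, (\ref{loo2}), (\ref{loo3}) and the Cauchy--Schwarz inequality then give $EO_1\to0$ and $EO_5\to0$.

From $\sum_iR_i=Q_n-d$ and $\sum_i(R_i+P_{ii})^2=|P\one|^2=Q_n$, we obtain
\begin{align*}
O_2&=\sum_iR_i^2-(d-\Lambda_n)=Q_n-d-2O_1,\\
O_3&=\sum_iP_{ii}(Q_n-d-2R_i)=d(Q_n-d)-2O_1 .
\end{align*}
So $EO_2\to0$ and $EO_3\to0$. Finally $O_5=O_1+2O_2+O_3+O_4$, which gives $EO_4\to0$. $\blacksquare$

\section{Asymptotic properties}
We write $S(\tau)$ and $V(\tau)$ for the sums $S_N$ and $V_N$, where $N$ is an independent Poisson variable with mean $\tau$. If a statistic converges in law as $n\to\infty$, its Poisson version has the same limit. We need two preliminary facts. The first is essentially classical; see Meerschaert and Scheffler \cite{MS} for sample covariances and self-normalized sums under (S).

\begin{Lem}\label{levy}
Suppose that, along a subsequence, $A_nS_n$ or $A_nS(n)$ converges to a law $\mu$. Then both do, and $\mu$ is infinitely divisible. Let $\Sigma$ be its Gaussian covariance and $\nu$ its L\'evy measure. Along the subsequence, for fixed or Poisson sample size, and for any $\psi$ with $E\psi\psi^T=I_k$,
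\[
\Big(A_n\sum_t\eps_t\psi_t^T,\ A_nV_nA_n^T\Big)\law(\Xi,{\bf V}).
\]
Here ${\bf V}$ has the law of $\Sigma+\sum_ix_ix_i^T$, where $(x_i)$ is a Poisson process with intensity $\nu$. Moreover:
\begin{enumerate}
\item Under (N), ${\bf V}=I_d$ and $\Xi$ has i.i.d. ${\cal N}(0,1)$ entries.
\item Under (S), ${\bf V}$ is a.s. invertible.
\end{enumerate}
\end{Lem}
\paragraph{Proof}
For characteristic functions $\varphi_n$, the sequence $\varphi_n^n$ has a continuous limit if and only if $n(\varphi_n-1)$ has one, and the former is the exponential of the latter (Feller \cite{Feller}, XVII.1). This gives the first assertion. Convergence of infinitely divisible laws is equivalent to that of their L\'evy measures away from $0$ and of their truncated first and second moments (Sato \cite{Sato}, Theorem 8.7). By Taylor's formula there is thus a vector $b$ such that, for every bounded $C^2$ function $f$ with $f(0)=0$,
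\[
nEf(A_n\eps)\to b\cdot\nabla f(0)+\tfrac12\tr\big(\Sigma\nabla^2f(0)\big)+\int\big(f(x)-x\cdot\nabla f(0)1_{|x|\le1}\big)d\nu .
\]
Apply this to $f(x)=\exp(ix^TMx)\,E\exp(ix^TM'\psi)-1$. The limit is continuous in the matrices $(M,M')$, so L\'evy's theorem gives the joint convergence. The case $M'=0$ identifies ${\bf V}$. Under (N) the limit is $i\,\tr M-|M'|^2/2$, which proves 1.

Under (S), $A_n$ is invertible for large $n$. Fix an integer $r$. Both $A_nS_{rn}$ and $A_{rn}S_{rn}$ have full limits, so $A_nA_{rn}^{-1}$ is relatively compact among invertible matrices, by convergence of types (Billingsley \cite{Bil}). Hence a sum of $r$ independent copies of ${\bf V}$ has the law of $B{\bf V}B^T$ with $B$ invertible. It is therefore singular with the same probability as ${\bf V}$. For $v\neq0$ we have $\Pr({\bf V}v=0)<1$, since otherwise $\Sigma v=0$, $\nu$ is carried by $v^\perp$, and $\mu$ is not full. So a nonzero kernel of the partial sum a.s. loses a dimension after finitely many more terms. Letting $r\to\infty$ proves 2. $\blacksquare$

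\medskip
For positive definite matrices, let $\delta(V,V')$ be the least $r$ with $e^{-r}V\preceq V'\preceq e^rV$. This is a distance, invariant under $V\mapsto AVA^T$ for invertible $A$. We set $\delta=\infty$ if one of the matrices is singular.

\begin{Lem}\label{center}
Let $V'$ and $V''$ be independent copies of $V(n)$. If $\delta(V',V'')$ is $O_P(1)$ (resp. $o_P(1)$), there are deterministic $A_n$ such that $\delta(A_nV(n)A_n^T,I_d)$ is $O_P(1)$ (resp. $o_P(1)$).
\end{Lem}
\paragraph{Proof}
Choose $r_n$ bounded (resp. tending to $0$) with $\Pr(\delta(V',V'')\le r_n)\ge1/2$ for large $n$. By Fubini's theorem, some deterministic $\Gamma_n$ satisfies $\Pr(\delta(\Gamma_n,V'')\le r_n)\ge1/2$. Independence and the triangle inequality give
\[
\Pr(\delta(V',\Gamma_n)>r+r_n)\le2\Pr(\delta(V',V'')>r).
\]
Take $A_n=\Gamma_n^{-1/2}$. $\blacksquare$

\subsection{Consistency and efficiency of $\hat W_n$}
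In this subsection the model is an identifiable MLP. We use the following result of Fukumizu \cite{Fuku}. If $u_1,\dots,u_r$ are distinct up to sign and no $\phi_{u_i}$ is constant, then $1$, the $\phi_{u_i}$ and the components of the gradients $\nabla\phi_{u_i}$ with respect to $u$ are linearly independent. These functions are analytic, so they are also independent in $L^2$.

Let $\psi$ be an orthonormal basis of the space spanned by $1$, the $\phi_{w_j^0}$ and the components of the $\nabla\phi_{w_j^0}$. The linearization of $F_W-F_{W^0}$ at $W^0$ can be written $J(W-W^0)\psi$, where $J$ is an injective linear map with values in the $d\times k$ matrices.

Fix a ball centered at $0$ which contains all the $w_j$, $w\in\Omega$. Let ${\cal F}$ consist of the constant $1$ and of the functions $\phi_u$ and their partial derivatives of order at most $2$ in $u$, for $u$ in this ball. Let $\|f\|_{\cal F}$ be the infimum of the total variations of the signed measures which represent $f$ as a mixture of elements of ${\cal F}$. Clearly $\|f\|\le K\|f\|_{\cal F}$.

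\begin{Lem}\label{geometry}
For $v\in\R^d$ and $W$ with $w\in\Omega$, put $f=v\cdot(F_W-F_{W^0})$ and $f^0=v^TJ(W-W^0)\psi$. There is $K$, independent of $v$ and $W$, such that for $1\le l\le H$:
\begin{align}
\|f\|_{\cal F}&\le K\|f\|,& |v\cdot a_l^0|\min_{j,\pm}|w_j\pm w_l^0|&\le K\|f\|,\label{geo1}\\
\|f-f^0\|_{\cal F}&\le K|w-w^0|\,\|f^0\|,& |v\cdot a_l^0|\,|w_l-w_l^0|&\le K\|f^0\|.\label{geo2}
\end{align}
\end{Lem}
\paragraph{Proof}
Write $b_j=v\cdot a_j$ and $c_j=v\cdot a_j^0$. By compactness it suffices to prove (\ref{geo1}) for $w$ near a given $w^*\in\Omega$. After relabeling the units of $W$ and changing signs, each $w_j^*$ either equals $w_j^0$ or differs from all the $\pm w_l^0$. In the first case, write
\[
b_j\phi_{w_j}-c_j\phi_{w_j^0}=(b_j-c_j)\phi_{w_j}+c_j(w_j-w_j^0)\cdot\int_0^1\nabla\phi_{w_j^0+\tau(w_j-w_j^0)}\,d\tau .
\]
In the second case, leave the two terms unchanged. Then $f$ is a linear combination of a finite family of mixtures of elements of ${\cal F}$. This family is continuous in $w$ and linearly independent at $w^*$, so near $w^*$ the coefficients are bounded by $K\|f\|$. For each $l$ they include $c_l(w_l-w_l^0)$ or $-c_l$. This proves (\ref{geo1}).

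The coefficients of $f^0$ on $1$, $\phi_{w_j^0}$ and $\nabla\phi_{w_j^0}$ are $b_0-c_0$, $b_j-c_j$ and $c_j(w_j-w_j^0)$. They are bounded by $K\|f^0\|$, and (\ref{geo2}) follows from Taylor's formula with integral remainder. $\blacksquare$

\medskip
The strength of the $j$th hidden unit relative to the noise is
\[
\lambda_{n,j}=n|V_n^{-1/2}a_j^0|=\sup_{v\ne0}\frac{n\,|v\cdot a_j^0|}{\big(\sum_t(v\cdot\eps_t)^2\big)^{1/2}} .
\]
Suppose that $E|v\cdot\eps|^p<\infty$ for one $v$ with $v\cdot a_j^0\ne0$, where $1\le p\le2$. The Marcinkiewicz--Zygmund law of large numbers then gives $\lambda_{n,j}\to\infty$ and $1/\lambda_{n,j}=O_P(n^{1/p-1})$.

\begin{Theorem}\label{expansion}
Assume (B), and that $\lambda_{n,j}\to\infty$ in probability for all $j$. Let $\Theta$ be an affine space containing $W^0$, and let $\Pi_n$ be the orthogonal projector onto $V_n^{-1/2}J(\Theta-W^0)$. With probability tending to $1$, $U_n$ has a minimizer $\hat W_n$ on $\Theta$, and
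\begin{align}
nV_n^{-1/2}J(\hat W_n-W^0)&=\Pi_n\xi_n+o_P(1),\label{exp1}\\
n\big(U_n(W^0)-U_n(\hat W_n)\big)&=|\Pi_n\xi_n|^2+o_P(1).\label{exp2}
\end{align}
In particular $|\hat w_{n,j}-w_j^0|=O_P(1/\lambda_{n,j})$. Expansion (\ref{exp1}) also holds for generalized least squares with weight matrix $V_n^{-1}$.
\end{Theorem}
\paragraph{Proof}
Consider the random field $u\mapsto\sum_t(\phi_u(Z_t)-E\phi_u(Z))e_t$. Given the noise, each of its derivatives has a second moment bounded uniformly in $u$ and $n$. By Sobolev's inequality and the tightness of $Q_n$,
\[
\beta_n:=\sup_{f\in{\cal F}}\Big|\sum_tf(Z_t)e_t\Big|=O_P(1).
\]
Also, the law of large numbers holds uniformly for products of two elements of ${\cal F}$, since these are bounded and Lipschitz in a bounded parameter.

Put $g=nV_n^{-1/2}(F_W-F_{W^0})$, $C=\sum_te_tg(Z_t)^T$ and $G=n^{-1}\sum_tg(Z_t)g(Z_t)^T$. Then
\[
L_n(W):=n\big(U_n(W)-U_n(W^0)\big)=n\log\det\big(I_d+n^{-1}(G-C-C^T)\big).
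\]
By (\ref{geo1}), uniformly in $W$ and in unit vectors $v$,
\[
|Cv|\le K\beta_n\|v\cdot g\|,\qquad v^TGv=(1+o_P(1))\|v\cdot g\|^2 .
\]
So, with probability tending to $1$, we have $G-C-C^T\succeq\frac14E_Z(gg^T)-K\beta_n^2I_d$ for all $W$, and therefore
\[
L_n(W)\ge nd\log\big(1-K\beta_n^2/n\big)+n\log\big(1+\|g\|^2/(4n)\big).
\]
It follows that $\|g\|=O_P(1)$ uniformly on the set $\{L_n\le0\}$.

On this set, (\ref{geo1}) applied with $v=nV_n^{-1}a_l^0/|V_n^{-1/2}a_l^0|$ gives
\[
\min_{j,\pm}|w_j\pm w_l^0|\le K\|g\|/\lambda_{n,l}=o_P(1).
\]
Compactness of $\Omega$ and identifiability imply that $w\to w^0$ in probability, uniformly on the set. Put $M=nV_n^{-1/2}J(W-W^0)$. By (\ref{geo2}), each component of $g-M\psi$ has ${\cal F}$-norm $o_P(1)|M|$. Hence $|M|=O_P(1)$, the set $\{L_n\le0\}$ is compact, and a minimizer exists. Since $G$ and $C$ are $O_P(1)$, we have uniformly on this set
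\begin{equation}\label{quad}
L_n(W)=\tr(G-2C)+o_P(1)=|M|^2-2\langle M,\xi_n\rangle+o_P(1).
\end{equation}

Now let $\tilde W\in\Theta$ be the point at which $M=\Pi_n\xi_n$. The last inequality in (\ref{geo2}) is a statement about the linear map $J$, and so holds without the constraint $w\in\Omega$. It gives $|\tilde w_l-w_l^0|\le K|\xi_n|/\lambda_{n,l}$. Thus $\tilde w\in\Omega$ with probability tending to $1$, and (\ref{quad}) holds at $\tilde W$ too. On $\Theta$, the quadratic form in (\ref{quad}) equals $|M-\Pi_n\xi_n|^2-|\Pi_n\xi_n|^2$. Comparing $\hat W_n$ with $\tilde W$ proves (\ref{exp1}) and (\ref{exp2}). The rate follows from (\ref{geo2}).

For generalized least squares, $L_n$ is replaced by $\tr(G-2C)$, and the same proof applies. $\blacksquare$

\medskip
This proof uses only that the noise is independent of the inputs, that $V_n$ is invertible with probability tending to $1$, that $Q_n$ is tight and that $\lambda_{n,j}\to\infty$. Moreover, $V_n^{-1/2}$ may be replaced everywhere by any $B_n$ with $B_nV_nB_n^T=I_d$, since this is a multiplication by an orthogonal matrix.

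\begin{Prop}\label{normal}
Under (N), $T_n\law\chi^2_{s-q}$ for all $\Theta_q\subset\Theta_s$. Let ${\cal I}_n$ be the matrix of the quadratic form $h\mapsto n^2|A_nJ(h)|^2$. When all the weights are estimated, ${\cal I}_n^{1/2}(\hat W_n-W^0)$ is asymptotically standard normal.
\end{Prop}
\paragraph{Proof}
By Lemma \ref{levy}, $Q_n$ is tight. For $v\ne0$, $v\cdot S_n/|(A_n^T)^{-1}v|$ is asymptotically standard normal. So $v\cdot\eps$ is in the scalar domain of attraction of the normal law, and hence integrable. Thus $\lambda_{n,j}\to\infty$ and Theorem \ref{expansion} applies.

Take $B_n=(A_nV_nA_n^T)^{-1/2}A_n=(I_d+o_P(1))A_n$. Then $\xi_n$ is asymptotically standard normal by Lemma \ref{levy}. The projector $\Pi_n$ differs by $o_P(1)$ from the deterministic projector onto $A_nJ(\Theta-W^0)$. Both claims now follow from (\ref{exp1}) and (\ref{exp2}). $\blacksquare$

\medskip
With a finite covariance $\Gamma_0$ we can take $A_n=(n\Gamma_0)^{-1/2}$, and we recover the limits in \cite{Ryn}. The next result needs none of (B), (S) or (N).

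\begin{Prop}\label{light}
Let $v_1,\dots,v_r$ be a basis of ${\cal K}=\{v:E(v\cdot\eps)^2<\infty\}$, and suppose that none of $a_1^0,\dots,a_H^0$ is orthogonal to ${\cal K}$. Let $\hat w_n'$ be the hidden weights estimated from the outputs $v_1\cdot Y,\dots,v_r\cdot Y$ alone. Then $\hat w_n-\hat w_n'=o_P(n^{-1/2})$. If $\Theta_q$ and $\Theta_s$ constrain only hidden weights, then $T_n\law\chi^2_{s-q}$.
\end{Prop}
\paragraph{Proof}
An invertible affine change of the outputs alters neither $\hat w_n$ nor these statistics $T_n$. So we may assume that ${\cal K}$ is spanned by the first $r$ coordinate vectors, and that the corresponding part $\eps'$ of the noise is centered with covariance $I_r$. For the same reason we may subtract $S_n/n$ from every $\eps_t$. Then $Q_n=0$, and $V_n/n$ is the empirical covariance matrix. Its smallest eigenvalue is a.s. bounded below for large $n$, because the noise is full.

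Take $B_n$ lower triangular with positive diagonal. We claim that a.s.
\begin{equation}\label{Blimit}
\sqrt nB_n\to\mathrm{diag}(I_r,0).
\end{equation}
This is clear for the first $r$ rows. Let $b_n$ be another row of $\sqrt nB_n$. The sample $(b_n\cdot\eps_t)$ has empirical variance $1$ and zero empirical covariance with $(\eps_t')$. In particular $b_n$ is bounded. If $b$ is a limit point, weak convergence of the empirical law and Fatou's lemma give $b\in{\cal K}$. The variable $|\eps'|^2$ is uniformly integrable under the empirical laws, so the covariances pass to the limit and $\mathrm{Cov}(b\cdot\eps,\eps')=0$. Hence $b=0$, which proves (\ref{Blimit}).

Thus $\lambda_{n,j}$ is of order $\sqrt n$ and Theorem \ref{expansion} applies. In the variables $\alpha_j=nB_n(a_j-a_j^0)$ and $\theta_j=\sqrt n(w_j-w_j^0)$,
\[
M\psi=\alpha_0+\sum_j\alpha_j\phi_{w_j^0}+\sum_j(\sqrt nB_na_j^0)\,\theta_j\cdot\nabla\phi_{w_j^0}.
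\]
By (\ref{Blimit}), the map $(\alpha,\theta)\mapsto M$ converges to an injective linear map in which $\theta$ enters only the first $r$ rows. These rows of $M$ and $\xi_n$ are those of the reduced model. So, up to $o_P(1)$, minimizing $|M-\xi_n|^2$ gives the same $\theta$ and the same $T_n$ in both models. Proposition \ref{normal} applies to the reduced model. $\blacksquare$

\subsection{When the test statistic $T_n$ is asymptotically $\chi^2$}
\begin{Theorem}\label{main}
For any full noise law on $\R^d$, the following are equivalent:
\begin{enumerate}
\item Condition (N) holds.
\item $T_n\law\chi^2_{s-q}$ in every linear regression, and in every identifiable MLP for all $\Theta_q\subset\Theta_s$.
\item In one identifiable MLP, $T_n\law\chi^2_{s-q}$ for all $\Theta_q\subset\Theta_s$.
\item Hotelling's statistic $T^2$ of the sample $\eps_1,\dots,\eps_n$ converges in law to $\chi^2_d$.
\item $T_n\law\chi^2_{dk}$ in one linear regression with $\bar\psi\ne0$, $\kappa(\psi)\neq0$ and $E|\psi|^p<\infty$ for some $p>4$.
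\end{enumerate}
In particular, if the multivariate Student statistic converges to ${\cal N}(0,I_d)$, for any choice of square root of the sample covariance matrix, then (N) holds.
\end{Theorem}
\paragraph{Proof}
Statement 1 implies 2 by Lemma \ref{levy}, (\ref{Txi}) and Proposition \ref{normal}, and 2 implies 3. If $\Theta_q=\{W^0\}$ and only $a_0$ is free in $\Theta_s$, the MLP test is the linear test with $\psi=1$. In this case
\[
T_n=-n\log(1-Q_n/n),\qquad T^2=(n-1)Q_n/(n-Q_n),\qquad\kappa(\psi)=-2 .
\]
So 3 implies 4, and 4 implies 5. The squared norm of the Student statistic is $T^2$. It remains to prove that 5 implies 1.

Assume 5. By (\ref{split}), $Q_n$ is tight. Then $\xi_n$ is bounded in $L^p$ by Lemma \ref{ui}, so (\ref{Txi}) gives
\[
E|\xi_n|^2\to dk,\qquad E|\xi_n|^4\to dk(dk+2).
\]
From $|\xi_n|^2=\sum_{t,u}P_{tu}\,\psi_t\cdot\psi_u$ we get
\[
E|\xi_n|^2=dk+|\bar\psi|^2(EQ_n-d)+o(1).
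\]
Hence $EQ_n\to d$. Since $\kappa(\psi)\ne0$, Proposition \ref{second} yields $E\Lambda_n\to0$.

Take a Poisson sample of mean size $2n$ and split it by independent fair signs $\eta_t$. This writes $V=V(2n)$ as $V'+V''$, where $V'$ and $V''$ are independent copies of $V(n)$. Given the noise, the matrix
\[
V^{-1/2}(V'-V'')V^{-1/2}=\sum_t\eta_te_te_t^T
\]
has mean square norm $\sum_tP_{tt}^2$, which tends to $0$ in mean. Therefore $\delta(V',V'')=o_P(1)$. Lemma \ref{center} provides $A_n$ with $A_nV(n)A_n^T\to I_d$ in probability.

Since $Q_n$ is tight, so is $A_nS(n)$. Let $\mu$ be one of its limit laws. In Lemma \ref{levy} we have ${\bf V}=I_d$ a.s., which forces $\nu=0$ and $\Sigma=I_d$. So $\mu={\cal N}(b,I_d)$ for some $b$. Along the subsequence, the Poisson version of $Q_n$ converges to a noncentral $\chi^2$ law with mean $d+|b|^2$. By Lemma \ref{ui} and $EQ_n\to d$, we have $b=0$. Hence $A_nS(n)\law{\cal N}(0,I_d)$, and (N) follows from Lemma \ref{levy}. $\blacksquare$

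\subsection{The other limit laws of $T_n$}
The next theorem is a multivariate regression analogue of the result of \cite{CG}. It is also related to the characterizations of scalar domains of attraction by randomly weighted sums in Breiman \cite{Breiman} and Mason and Zinn \cite{MZ}. Unlike those results, it assumes convergence for all laws of the regressors.

\begin{Theorem}\label{stable}
Suppose that $E|\eps|^\gamma<\infty$ for some $\gamma>0$. Then $T_n$ converges in law in every linear regression if and only if (S) holds. The limit is $\tr(\Xi^T{\bf V}^{-1}\Xi)$, with $(\Xi,{\bf V})$ as in Lemma \ref{levy}.
\end{Theorem}
\paragraph{Proof}
Sufficiency follows from Lemma \ref{levy} and (\ref{Txi}). Conversely, suppose that $T_n$ always converges in law. Then $Q_n$ is tight, and $|\xi_n|^2$ converges in law for every $\psi$.

\medskip\noindent\emph{Step 1: the matrix $\xi_n^T\xi_n$ converges in law for every $\psi$.}
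Let $0\prec M\prec I_k$, and let $X$ be an independent ${\cal N}(0,I_k)$ vector. The regressor $\psi'=M^{1/2}\psi+(I_k-M)^{1/2}X$ is admissible. When $V_n$ is invertible, $\sum_te_tX_t^T$ is a standard normal matrix, conditionally on the noise and the $\psi_t$. A Gaussian integral gives
\[
Ee^{-|\xi_n'|^2/2}=\det(2I_k-M)^{-d/2}\,E\exp\Big(-\tfrac12\tr\big(\xi_n^T\xi_nM(2I_k-M)^{-1}\big)\Big)+o(1).
\]
The left side converges, and $M(2I_k-M)^{-1}$ ranges over an open set of symmetric matrices. A law on the positive semidefinite cone is determined by its Laplace transform on such a set. Since $\xi_n$ is tight, the claim follows.

Now give each observation an independent uniform label $c_t\in\{1,\dots,k\}$, and let $\psi_t$ be $\sqrt k$ times the corresponding coordinate vector. Let $S^a$ be the sum of the $\eps_t$ with label $a$, and $V$ the matrix of the whole sample. We conclude that
\begin{equation}\label{gram}
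\big((S^a)^TV^{-1}S^b\big)_{1\le a,b\le k}\quad\mbox{converges in law, for every }k.
\end{equation}

\medskip\noindent\emph{Step 2: a deterministic normalization.}
Split a Poisson sample of mean size $2n$ at random, so that $V=V'+V''$ as before, and put $D=V^{-1/2}V'V^{-1/2}$. For even $k$, realize $V'$ as the part with labels $c_t\le k/2$, and put
\[
D_k=\sum_{a\le k/2}V^{-1/2}S^a(S^a)^TV^{-1/2}=D+\sum_{t\ne u}e_te_u^T\,1_{\{c_t=c_u\le k/2\}} .
\]
In the Hoeffding decomposition of this indicator, the constant is $1/(2k)$, the linear parts take the values $\pm1/(2k)$, and the degenerate part has variance at most $1/(2k)$. So, given the noise, $D_k-D$ has $L^2$ norm at most $K(1+Q)/\sqrt k$, where $Q=|\sum_te_t|^2$.

By the Cauchy--Binet formula, $\det D_k$ is a polynomial in the entries of the matrix (\ref{gram}), so it converges in law. The approximation of $D$ by $D_k$ is uniform in $n$. Hence $\det D$ converges in law to a variable $\Delta$ with values in $[0,1]$.

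We show that $\Delta>0$ a.s. Put $\ell(n)=E\log\det(I_d+V(n))$. We may suppose $\gamma\le2$, and then Jensen's inequality gives
\[
\ell(n)\le\frac{2d}\gamma\log\big(1+nE|\eps|^\gamma\big).
\]
The ratio $\det(I_d+V')/\det(I_d+V)$ lies in $[0,1]$. It converges in law to $\Delta$, because the smallest eigenvalue of $V'$ tends to infinity. By Fatou's lemma,
\[
E(-\log\Delta)\le\liminf_{j\to\infty}\big(\ell(2^{j+1})-\ell(2^j)\big)\le\limsup_{j\to\infty}\frac{\ell(2^j)}j<\infty .
\]
So the eigenvalues of $D$ are bounded away from $0$ in probability. The same holds for $I_d-D$ by symmetry, and thus $\delta(V',V'')=O_P(1)$.

Take $A_n$ from Lemma \ref{center}. The pair $(A_nS(n),A_nV(n)A_n^T)$ is tight, and in each of its limits $(\zeta,{\bf V})$ the matrix ${\bf V}$ is a.s. invertible. The law of $\zeta$ is full, because by Lemma \ref{levy} a constant $v\cdot\zeta$ would imply ${\bf V}v=0$.

\medskip\noindent\emph{Step 3: any two limit laws $\mu$ and $\mu'$ of $A_nS(n)$ differ by a linear map.}
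Let $(\zeta_a,{\bf V}_a)_{a\ge1}$ and $(\zeta_a',{\bf V}_a')_{a\ge1}$ be i.i.d. copies of the corresponding limits. In a Poisson sample of mean size $kn$, the $k$ groups are independent Poisson samples of mean size $n$. By (\ref{gram}), the matrix
\[
\big(\zeta_a^T({\bf V}_1+\dots+{\bf V}_k)^{-1}\zeta_b\big)_{a,b\le k}
\]
has the same law as its primed version. Its kernel is the space of linear relations ${\cal R}_k=\{x\in\R^k:\sum_ax_a\zeta_a=0\}$. Since ${\cal R}_k$ determines ${\cal R}_1,\dots,{\cal R}_{k-1}$, the whole sequences $({\cal R}_k)$ and $({\cal R}_k')$ have the same law.

We can therefore couple $(\zeta_a)$ and $(\zeta_a')$ so that they satisfy exactly the same linear relations. Both sequences span $\R^d$ a.s., so $\zeta_a'=B\zeta_a$ for all $a$, with one random invertible matrix $B$. Their empirical laws converge a.s. to $\mu$ and $\mu'$. Hence $\mu'$ is the image of $\mu$ by $B$, for almost every value of $B$.

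Fix one limit law $\mu$. By Step 3 and a subsequence argument, the infimum over invertible $A$ of the Prokhorov distance between $\mu$ and the law of $AS(n)$ tends to $0$. So $A_n'S(n)\law\mu$ for suitable deterministic $A_n'$, and Lemma \ref{levy} gives (S). $\blacksquare$

\section{Examples}
\subsection{Noise with infinite variance}
If the components of $\eps$ are independent Student variables with two degrees of freedom, (N) holds with $A_n=(n\log n)^{-1/2}I_d$. All the tests keep their $\chi^2$ limit, although no nonzero combination of the outputs has a variance.

It is not enough to examine the combinations one at a time. There are laws outside the generalized domain of attraction of the normal law for which every $v\cdot\eps$ is in the scalar domain (see \cite{HK,Mar}). Once such a noise is centered, every scalar Student test is asymptotically valid. By Theorem \ref{main}, the joint test of the biases $a_0$ is not asymptotically $\chi^2_d$.

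Now let $\eps=B(X_1,X_2)^T$, where $X_1$ is normal, $X_2$ is an independent Cauchy variable, both symmetric, and $B$ is an unknown invertible matrix. Then (S) holds with $A_n=\mathrm{diag}(n^{-1/2},n^{-1})B^{-1}$, and (N) fails. The test of the biases has a limit law which is not $\chi^2_2$. However, suppose that the first coordinate of each $B^{-1}a_j^0$ is nonzero. By Proposition \ref{light}, the hidden weights are asymptotically normal at rate $\sqrt n$ and their tests are $\chi^2$. This is so even when neither observed output is integrable.

\subsection{The side conditions}
Let $d=1$, and let $\Pr(|\eps|>x)$ be slowly varying. Then $\sum_t|\eps_t|/\max_t|\eps_t|\to1$ in probability (Darling \cite{Darling}), so $T_n\law|\psi|^2$ in every linear regression. Condition (S) fails, which shows that the moment assumption of Theorem \ref{stable} cannot simply be removed.

With the same noise, let $\psi$ be the absolute value of a standard normal variable. Then $\bar\psi\ne0$ and $T_n\law\chi^2_1$, although (N) fails. So the condition $\kappa(\psi)\ne0$ cannot be removed from statement 5 of Theorem \ref{main}. Nor can the condition $\bar\psi\ne0$: with centered regressors, the central limit theorem gives a $\chi^2$ limit for every square integrable noise, centered or not.

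\section{Conclusion}
The $\chi^2$ calibration of the log-determinant cost function holds for all tests exactly under (N). This includes the converse limit theorem for Hotelling's statistic in every dimension, without symmetry. Boundedness of the statistics in linear regression is characterized by (B) and, given a moment of positive order, their convergence by (S). For an MLP, the equivalence with generalized least squares needs much less than a covariance matrix, and the hidden weights benefit from the lightest tails among all combinations of the outputs.

Two questions are not answered here. For $d>1$, we do not know whether convergence of Hotelling's statistic alone, to a law other than $\chi^2_d$, implies (S) under the moment assumption of Theorem \ref{stable}. Also, our proofs use the independence of the inputs and the noise, so they do not cover autoregressive models.

\end{document}
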